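# Sharp Minimax Rates for Flow Matching on Manifold-Concentrated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Data near a low-dimensional manifold are often modelled by convolving a smooth density on a $k$-dimensional manifold in $\mathbb R^d$ with Gaussian noise of scale $\sigma$. Existing guarantees for flow matching in this model are either conditional or deteriorate exponentially as $\sigma\to0$, and the optimal accuracy has not been identified. We determine the minimax 2-Wasserstein risk for learning this distribution when the manifold is unknown, jointly in the sample size $n$, the noise level $\sigma$ and the ambient dimension $d$. We also prove that a flow-matching estimator, sampled through its deterministic ODE, attains it. The bounds match up to logarithms when $d$ is at least a fixed power of $n$ or the noise is small, and up to $n^{o(1)}$ in all remaining cases. Intrinsic dimension alone does not govern the answer. Moderate noise reduces the effective sample size from $n$ to $n/d$. Larger noise produces a staircase of phases, one for each order of moment tensor, in which parametric rates alternate with new nonparametric exponents.

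## 1 Introduction

Flow matching (FM) [1, 15] fits a vector field by regression and produces samples by integrating that field from Gaussian noise. Xu, Yu and Fukumizu [27] study FM for the tube-convolution target $\nu_\sigma=\nu*\mathcal N(0,\sigma^2I_d)$, where $\nu$ has a smooth density on a compact $k$-dimensional manifold $\mathcal M\subset\mathbb R^d$. They describe the population velocity near $\mathcal M$, with the aim of obtaining an end-to-end Wasserstein guarantee, and leave that guarantee open. This paper addresses the question behind their programme: *how accurately can $\nu_\sigma$ be learned from $n$ samples, and does FM achieve that accuracy?*

**The end-to-end bottleneck.** The usual analysis multiplies a velocity risk by a Grönwall factor [3]. For a closely related noisy model, Hao and Ji [12] obtain in this way the $\mathrm W_2$ rate $n^{-\beta/(2\beta+k)}$, where $\beta$ is the smoothness. Their prefactor is polynomial in $d$ and of size $\exp(O(\sigma^{-2}))$. The transport bound of [27] has better amplification, but it assumes an early coupling budget, a density-ratio bound and terminal moments. Its estimator is also built on a known manifold.

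**The endpoints are known.** For $\sigma=0$, a $C^\beta$ manifold and a $C^{\beta-1}$ density, the minimax rate is $n^{-\beta/(2\beta+k-2)}$ up to logarithms [5, 22]. For fixed $\sigma$ and $d$, Gaussian smoothing leads to nearly parametric rates, but the available bounds grow exponentially in $d$ [9, 10]. Neither describes small noise in a large ambient space. Yakovlev and Puchkin [28] point out that the corresponding minimax question for scores is nontrivial.

**Our contributions: the minimax rate and an FM estimator attaining it.** For a resolution $h\in(0,1]$, set $\rho_d(h)=1$ if $h\ge\sigma$, and

$$\rho_d(h)=\Big(\frac h\sigma\Big)^{k/2}\prod_{i\ge0:\ hd^{i/k}<\sigma}\frac{(hd^{i/k})^\beta}{\sigma}\qquad\text{if }h<\sigma .$$

Define a bias term, a stochastic term and a rate by

$$\mathsf B(h)=h^\beta\rho_d(h),\qquad \mathsf V(h)=\sqrt{\frac{h^2+d\sigma^2}{nh^k}},\qquad r(n,\sigma,d)=1\wedge\inf_{n^{-1/k}\le h\le1}\big\{\mathsf B(h)+\mathsf V(h)\big\}.\tag{1}$$

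Our main result, Theorem 5.1, is that $r(n,\sigma,d)$ is the minimax $\mathrm W_2$ rate and that FM attains it. For example, when $\sigma=1$ and $n^{1/3}\le d\le n$, the rate is

$$(d/n)^{(4\beta+k)/(8\beta+4k)},$$

which is neither the parametric rate nor the usual nonparametric one. No relation between $\sigma\sqrt d$ and the reach is assumed, so the samples may lie far outside every tubular neighbourhood of $\mathcal M$. The proof has two parts.

1. **Dimension-free transport and generalization** (Section 3). We prove a multiscale transport–entropy inequality with no Grönwall factor. We derive an oracle inequality for FM in which the complexity of the model is multiplied by $\sigma^2$. We then show that accuracy at noise level $h$ controls all lower noise levels up to $h^\beta$ and logarithms.
2. **Entropy below the noise level** (Section 4). We determine how much geometry at scales finer than $\sigma$ remains visible in $\nu_\sigma$. A multiscale code gives the upper bound, and a hierarchical family of manifolds gives the matching lower bound.

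**Organization.** Section 2 defines the model and the estimator. Sections 3 and 4 state the two groups of results, and Section 5 combines them. Section 6 discusses limitations. Appendix A reviews related work, and Appendices B–E contain the full proofs.

## 2 Setup and posterior bounds

### 2.1 Geometric model

**Assumption 1 (Unknown manifold and density).** Fix a compact, connected, boundaryless $C^\infty$ Riemannian manifold $S$ of dimension $k\ge2$ and unit volume, an integer $\beta\ge2$, and $L\ge1$. The class $\mathcal P$ consists of the probability measures $\nu=g_\#(w\,\mathrm{Vol}_S)$ with $g:S\to\mathbb R^d$ and

$$\|g\|_{C^\beta}\le L,\qquad |g(s)-g(s')|\ge \mathrm{dist}(s,s')/L,\qquad \|w\|_{C^{\beta-1}}\le L,\qquad w\ge1/L .$$

Derivatives are taken in a fixed finite atlas of coordinate balls and measured in the Euclidean norm. We write $\mathcal M=g(S)$.

The targets of [27] with $\mathcal M$ connected and $k\ge2$ correspond to $\beta=3$. We write $\mathcal N_\zeta=\mathcal N(0,\zeta I_d)$ and $\nu_\varepsilon=\nu*\mathcal N_{\varepsilon^2}$, and we identify measures with their densities.

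**Assumption 2 (Observations).** The noise level $\sigma\in(0,1]$ is known and $n\ge3$. We observe $X^{(i)}=Y_i+\sigma\xi_i$ for $i\le n$, where $Y_i\sim\nu\in\mathcal P$ and $\xi_i\sim\mathcal N_1$ are all independent.

The minimax risk is

$$\mathfrak R(n,\sigma,d)=\inf_{\tilde\nu}\ \sup_{\nu\in\mathcal P}\ \mathbb E\,\mathrm W_2(\tilde\nu,\nu_\sigma).$$

Constants, including those implicit in $\lesssim$, depend only on $(S,\beta,L)$ and on an exponent $\gamma$ where one appears. They never depend on $n$, $\sigma$ or $d$. The symbols $\lessapprox$ and $\gtrapprox$ also hide a constant power of $\log n$.

### 2.2 Flow matching

Let $\sigma_t^2=(1-t)^2+t^2\sigma^2$. For $\mu\in\mathcal P$, the FM velocity of the target $\mu_\sigma$ under linear interpolation is [27, Proposition 2.1]

$$v^\mu_t(x)=\frac{t(1+\sigma^2)-1}{\sigma_t^2}\,x+\frac{1-t}{\sigma_t^2}\,\frac{\int y\,e^{-|x-ty|^2/2\sigma_t^2}\,d\mu(y)}{\int e^{-|x-ty|^2/2\sigma_t^2}\,d\mu(y)}.$$

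This field is Lipschitz in $x$, uniformly in $t$, and its ODE carries $\mathcal N_1$ at $t=0$ to $\mu_\sigma$ at $t=1$.

Given $h\in[n^{-1/k},1]$, put

$$\varepsilon_0=(\sigma\vee h)+\frac1{nd},\qquad \varepsilon_j=2^j\varepsilon_0,\qquad J=\min\{j\ge0:\varepsilon_j\ge1\},\qquad \omega(t)=\frac t{1-t}\sum_{j=0}^J\varepsilon_j^2\,\mathbf 1\{\sigma_t\ge t\varepsilon_j\}.$$

Then $J\lesssim\log n$ and $\varepsilon_J\le2$. We use the conditional FM loss with time weight $\omega$, integrating the reference noise $X_0\sim\mathcal N_1$ exactly:

$$\mathcal L_n(v)=\frac1n\sum_{i=1}^n\int_0^1\omega(t)\,\mathbb E_{X_0}\big|v_t\big((1-t)X_0+tX^{(i)}\big)-(X^{(i)}-X_0)\big|^2\,dt .$$

For a finite sieve $\mathfrak M\subset\mathcal P$, let $\hat\mu$ minimize $\mathcal L_n(v^\mu)$ over $\mu\in\mathfrak M$, with ties broken by a fixed rule. The learned velocity is $v^{\hat\mu}$. Its ODE is integrated up to $t=1$, so the generated law is $\hat\mu_\sigma$. This extends the source-density sieve of [27, Appendix E.5] by letting the manifold vary and using the sieve at all times.

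**Lemma 2.1.** *With $\zeta_j=\varepsilon_j^2-\sigma^2>0$,*

$$\mathcal L_n(v^\mu)=\frac1n\sum_{i=1}^n\sum_{j=0}^J\varepsilon_j^2\,\mathrm{KL}\big(\mathcal N(X^{(i)},\zeta_jI_d)\,\big\|\,\mu_{\varepsilon_j}\big).$$

### 2.3 Standard facts and posterior localization

Write $\mathrm H^2(P,P')=\int(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$. We use four standard facts.

- **(F1)** $\mathrm{KL}(P*\mathcal N_\zeta\|P'*\mathcal N_\zeta)\le\mathrm W_2^2(P,P')/(2\zeta)$, by convexity. If $P'=\mathcal N(y,\zeta I_d)$, then $\mathrm W_2^2(P,P')\le2\zeta\,\mathrm{KL}(P\|P')$ [21].
- **(F2)** Measures on $S$ of equal mass with densities $p,p'\ge c$ satisfy $\mathrm W_2(p,p')\le c^{-1/2}\|p-p'\|_{H^{-1}}$, where $\|f\|_{H^{-1}}=\sup\{\int f\psi:\|\nabla\psi\|_2\le1\}$ [18].
- **(F3)** If $u$ is a $C^1$ map from $S$ to a Euclidean space, then $|u(a)-u(a')|\le\mathrm{dist}(a,a')\,(m_u(a)+m_u(a'))$. Here $m_u$ is a constant multiple of the maximal function of $|\nabla u|$, so $\|m_u\|_2\lesssim\|\nabla u\|_2$ [11].
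- **(F4)** There are at least $e^{N/8}$ points of $\{\pm1\}^N$ at mutual Hamming distance at least $N/4$. If at least $e^K$ targets, with $K\ge3$, are $2\delta$-separated in $\mathrm W_2$ and satisfy $n\,\mathrm{KL}\le K/4$ pairwise, then $\mathfrak R\ge\delta/2$. These are the Gilbert–Varshamov and Fano bounds [24].

Let $\varphi_\varepsilon$ be the density of $\mathcal N_{\varepsilon^2}$. If $Y\sim\nu$ and $Y'$ is a fresh posterior draw given $Y+\varepsilon\xi$, then $(Y,Y')$ has density

$$\kappa_\varepsilon(y,y')=\int\frac{\varphi_\varepsilon(z-y)\,\varphi_\varepsilon(z-y')}{\nu_\varepsilon(z)}\,dz$$

with respect to $\nu\otimes\nu$. We identify functions on $\mathcal M$ and on $S$ through $g$.

**Lemma 2.2 (Dimension-free posterior localization).** *Let $\nu\in\mathcal P$ and $0<\varepsilon\le2$.*

*(a) For $y,y'\in\mathcal M$, $\kappa_\varepsilon(y,y')\lesssim\varepsilon^{-k}e^{-|y-y'|^2/16\varepsilon^2}$. Consequently,*

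$$\mathbb E\,e^{|Y-Y'|^2/32\varepsilon^2}\lesssim1,\qquad \mathbb E\,(\psi(Y)-\psi(Y'))^2\lesssim\varepsilon^2\|\nabla\psi\|_2^2\quad\text{for }\psi\in C^1(S).$$

*(b) Let $\Phi(y)=\varphi_\varepsilon(\cdot-y)$, extended holomorphically to $y\in\mathbb C^d$, and let $\|f\|_\nu^2=\int|f|^2/\nu_\varepsilon$. If $\mathrm{dist}(y,\mathcal M)\le K\varepsilon$, then for every $j\ge0$,*

$$\big\|\Phi^{(j)}(y)[v_1,\dots,v_j]\big\|_\nu\le C_{K,j}\,\varepsilon^{-k/2}\prod_{l=1}^j\frac{|v_l|}{\varepsilon}.$$

Part (a) is an averaged counterpart of the posterior-covariance collapse in [27]. Averaging removes the restriction to a tube.

## 3 Transport stability and generalization

The first result converts entropy errors at dyadic noise levels into a transport error. An error at level $\varepsilon$ is charged only in proportion to $\varepsilon$.

**Theorem 3.1 (Multiscale transport–entropy inequality).** *Let $\nu\in\mathcal P$, let $Q_0$ be any probability measure on $\mathbb R^d$, and put $Q_j=Q_0*\mathcal N_{\varepsilon_j^2-\varepsilon_0^2}$. For every $\delta\in(0,1/2]$,*

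$$\mathrm W_2(Q_0,\nu_{\varepsilon_0})\lesssim\sum_{j=0}^J\varepsilon_j\Big(\mathrm{KL}(Q_j\|\nu_{\varepsilon_j})\log\frac1\delta+\delta\Big)^{1/2}.$$

*Proof sketch.* Pull each $Q_j$ back to $\mathcal M$ through the posterior. Consecutive pullbacks differ by one posterior resampling, whose cost is controlled by Lemma 2.2(a). Details are in Appendix C. □

**Proposition 3.2 (Noise-weighted oracle inequality).** *For every finite $\mathfrak M\subset\mathcal P$ and every $\nu\in\mathcal P$,*

$$\mathbb E\,\mathrm W_2^2(\hat\mu_{\varepsilon_0},\nu_{\varepsilon_0})\lesssim(\log n)^3\Big[\min_{\mu\in\mathfrak M}\max_{j\le J}\varepsilon_j^2\,\mathrm{KL}(\nu_{\varepsilon_j}\|\mu_{\varepsilon_j})+\frac{\sigma^2\log|\mathfrak M|}n+\frac{\varepsilon_0^{2-k}}n\Big].$$

The factor $\sigma^2$ is essential. A sieve of manifolds has log-cardinality proportional to $d$, but this complexity is paid only for fitting the noise $\sigma\xi_i$. The fluctuation of the latent points $Y_i$ contributes the last term, which does not involve $d$.

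The loss contains no information from noise levels below $\varepsilon_0$. The next result shows that none is needed.

**Theorem 3.3 (Late-time rigidity).** *For $\mu,\nu\in\mathcal P$ and $0<\varepsilon\le2$,*

$$\mathrm W_2(\mu,\nu)\lesssim\mathrm W_2(\mu_\varepsilon,\nu_\varepsilon)+\big(\varepsilon\sqrt{\log(4/\varepsilon)}\big)^\beta .$$

*Proof sketch.* Write both manifolds as graphs over a common smooth one. Their difference splits into a normal displacement and a tangential density change. One test function detects both, and Gaussian smoothing changes its mean only by lower-order terms. Details are in Appendix C. □

## 4 Entropy below the noise level

In fixed dimension, features much finer than $\sigma$ are essentially invisible. In high dimension this fails. Small bumps can point in nearly orthogonal directions, and these directions act as labels that survive tangential blurring. One label distinguishes about $d$ cells, and $m$ labels distinguish about $d^m$. Reading a label carried by a bump of width $\ell$ reduces the signal by the factor $\ell^\beta/\sigma$. This is the origin of the product in $\rho_d$.

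**Proposition 4.1 (Multiscale code).** *Fix $\gamma\in(0,1)$ and put $\bar d=d\vee n^\gamma$. Let $h\in[n^{-1/k},1]$ and $\varepsilon\in[\sigma,2]$. If $h<\sigma$, assume $d\le n$. Let $(\mathcal F,A)$ be one of the following:*

*(a) $\mathcal F=\mathcal P$ and $A=h^\beta$;*

*(b) $\mathcal F\subset\mathcal P$ is a family with a common $w$, whose embeddings lie within uniform distance $A\le h^\beta$ of a common map $\bar g$.*

*Then $\mathcal F$ can be split into at most $\exp(Cdh^{-k}\log^{k+1}n)$ classes such that any two members $\nu,\nu'$ of one class satisfy*

$$\varepsilon^2\,\mathrm{KL}(\nu_\varepsilon\|\nu'_\varepsilon)\lesssim\big(A^2\rho_{\bar d}(h)^2+n^{-4}\big)\log n .$$

*Proof sketch.* Record moment tensors of order $i+1$ on cells of side $h\bar d^{\,i/k}$. Each level needs about $dh^{-k}$ numbers. The remainder is a product of one small factor per level, and random sampling reduces it by a further $(h/\sigma)^{k/2}$. Details are in Appendix D. □

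**Proposition 4.2 (Lower bound at each resolution).** *There are $L_0$ and $d_0$, depending only on $(S,\beta)$, such that the following holds for $L\ge L_0$, $d\ge d_0$ and $h\in[n^{-1/k},1]$.*

*(a) If $h\ge\sigma$, then $\mathfrak R\gtrsim\mathsf B(h)\wedge\mathsf V(h)$.*

*(b) If $h<\sigma$ and $d\ge n^\gamma$, then $\mathfrak R\gtrapprox\mathsf B(h)\wedge\mathsf V(h)$.*

*Proof sketch.* Build nested bumps that label each fine cell, and hide about $d$ bits in every cell. A multilinear test function shows that the resulting laws are well separated. Proposition 4.1(b) and the pigeonhole principle give a large subfamily that is hard to distinguish. Details are in Appendix D. □

## 5 Application: the minimax rate

**Theorem 5.1 (Minimax optimality of flow matching).** *Under Assumptions 1–2, let $L\ge L_0$ and $d\ge d_0$. There are a resolution $h$ and a sieve $\mathfrak M$, independent of $\nu$, such that*

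$$\Lambda^{-1}\,r(n,\sigma,d)\ \le\ \mathfrak R(n,\sigma,d)\ \le\ \sup_{\nu\in\mathcal P}\mathbb E\,\mathrm W_2(\hat\mu_\sigma,\nu_\sigma)\ \le\ \Lambda\,r(n,\sigma,d),$$

*where $r$ is defined in (1) and one may take:*

*(i) $\Lambda=C_\gamma(\log n)^{C_\gamma}$ for all $\sigma$, if $d\ge n^\gamma$ for some fixed $\gamma\in(0,1)$;*

*(ii) $\Lambda=C(\log n)^C$ for all $d$, if $\sigma\le\sigma_c:=(d/n)^{1/(2\beta+k-2)}$;*

*(iii) $\Lambda=C_\eta n^\eta$ for all $\sigma$ and $d$, for every fixed $\eta>0$.*

Let $h_*$ be the resolution at which $\mathsf B$ crosses $\mathsf V$. It decreases as $n$ grows, and it pauses at each jump of $\mathsf B$. As long as $r<1$, formula (1) gives the following phases, where $m=1,2,\dots$

| Resolution | Rate |
|---|---|
| $h_*\ge\sigma\sqrt d$ | $n^{-\beta/(2\beta+k-2)}$ |
| $\sigma<h_*<\sigma\sqrt d$ | $(d\sigma^2/n)^{\beta/(2\beta+k)}$ |
| $h_*=\sigma d^{-(m-1)/k}$ | $\sigma^{1-k/2}\sqrt{d^m/n}$ |
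| $\sigma d^{-m/k}<h_*<\sigma d^{-(m-1)/k}$ | proportional to $n^{-\frac12+\frac{k}{4((m+1)\beta+k)}}$ |

Thus the noiseless rate persists while $\sigma\sqrt d\le n^{-1/(2\beta+k-2)}$. The risk then grows with $\sigma$, and at $\sigma=\sigma_c$ it equals the noiseless risk with $n$ replaced by $n/d$. In particular, once the manifold is unknown, no estimator has a bound that is uniform in $\sigma$ and only logarithmic in $d$. Beyond $\sigma_c$, the last two rows alternate.

## 6 Discussion

Theorem 5.1 gives an unconditional end-to-end guarantee for FM on the tube-convolution model and shows that no method has a better rate, up to the factor $\Lambda$. It needs no density-ratio, confinement or coupling hypothesis.

The result is statistical. The sieve is exponentially large, and the estimator uses $\sigma$, $S$, $\beta$ and $L$. Each candidate is the exact FM velocity of some measure, so the theorem makes no claim about unconstrained neural networks. Time discretization and Monte Carlo integration of the reference noise are not analysed. When $d$ is subpolynomial in $n$ and $\sigma>\sigma_c$, we determine the exponents but leave a factor $n^{o(1)}$.

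Two questions seem natural. The first is whether the later phases, which involve high-order tensors, can be attained in polynomial time. The second is whether one estimator can adapt to $\sigma$ and $\beta$ throughout the phase diagram.

## A Related work

For data lying exactly on a manifold, intrinsic rates are known for diffusion models [2, 8] and for FM [13, 14]. The $\mathrm W_2$ bound of [13] assumes a one-sided Lipschitz condition on the true velocity. The rates of [4] depend on the Wasserstein dimension and concern a stochastic sampler. The closest results with Gaussian noise are [12, 28]. They use ReLU networks and do not require an embedded manifold, so they are more general than ours in those respects. They give upper bounds with the exponent $\beta/(2\beta+k)$ for the root risk, without matching lower bounds.

Several of our arguments build on earlier ideas. Scale-by-scale Wasserstein bounds appear in [16] and, for diffusion models in $\mathrm W_1$, in [17]. The use of mutual information in Proposition 3.2 follows [26]. The additional step here is to condition on the latent points and then exploit contraction under Gaussian smoothing. Theorem 3.3 is related to the interpolation inequalities on manifolds in [20] and to training at a single noise level in [23]. Our application requires a version whose constants are independent of $d$.

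Moment matching for Gaussian mixtures goes back at least to [9], and moment tensors determine the rates for finite high-dimensional mixtures in [6]. The sampling step in Proposition 4.1 is Maurey's method [19], and the passage from Hellinger distance to relative entropy follows [25].

## B Setup proofs

*Proof of Lemma 2.1.* Fix a data point $x$. Put $\zeta=((1-t)/t)^2$, $P_\zeta=\mu_\sigma*\mathcal N_\zeta$ and $Z=x+\sqrt\zeta X_0$. Tweedie's formula gives

$$v^\mu_t(tz)=z+\frac{\sqrt\zeta}{t}\,\nabla\log P_\zeta(z),$$

and $x-X_0=Z-X_0/t$. The expected squared residual is therefore $(\zeta/t^2)I_\zeta$, where $I_\zeta$ is the relative Fisher information of $\mathcal N(x,\zeta I_d)$ with respect to $P_\zeta$.

By de Bruijn's identity, $I_\zeta=-2\,\partial_\zeta\mathrm{KL}(\mathcal N(x,\zeta I_d)\|P_\zeta)$. This divergence tends to $0$ as $\zeta\to\infty$, by (F1). It remains to integrate, using $\frac t{1-t}\frac\zeta{t^2}\,dt=\frac12|d\zeta|$ and $\sigma_t^2/t^2=\sigma^2+\zeta$. □

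*Proof of Lemma 2.2.* For $y\in\mathcal M$, Assumption 1 gives $\nu(B(y,\varrho))\lesssim\varrho^k$ for all $\varrho$, and $\nu(B(y,\varrho))\gtrsim\varrho^k$ for $\varrho\le2L$. Restrict the convolution to $B(y,\varepsilon)$ and apply Jensen's inequality. This gives

$$\nu_\varepsilon(z)\gtrsim\varepsilon^k\,\varphi_\varepsilon(z-y)\,e^{\langle z-y,b_y\rangle/\varepsilon},\qquad|b_y|\le1,\tag{2}$$

where $b_y$ is the $\nu$-average of $(y''-y)/\varepsilon$ over $y''\in B(y,\varepsilon)$.

(a) Put $\Delta=(y'-y)/\varepsilon$ and take the geometric mean of (2) at $y$ and $y'$. Since

$$\sqrt{\varphi_\varepsilon(z-y)\varphi_\varepsilon(z-y')}=e^{-|\Delta|^2/8}\,\varphi_\varepsilon\big(z-\tfrac{y+y'}2\big),$$

a Gaussian integral gives $\kappa_\varepsilon(y,y')\lesssim\varepsilon^{-k}e^{-|\Delta|^2/8+|\Delta|/2}\lesssim\varepsilon^{-k}e^{-|\Delta|^2/16}$. The upper mass bound then yields

$$\sup_{y\in\mathcal M}\int\kappa_\varepsilon(y,y')\,e^{|y-y'|^2/32\varepsilon^2}\,d\nu(y')\lesssim1 .$$

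This proves the exponential moment bound and shows that $\mathbb E[|Y-Y'|^2\mid Y]\lesssim\varepsilon^2$. By (F3) and symmetry,

$$\mathbb E(\psi(Y)-\psi(Y'))^2\lesssim\mathbb E\big[m_\psi(Y)^2|Y-Y'|^2\big]\lesssim\varepsilon^2\|\nabla\psi\|_2^2 .$$

(b) We have $|\varphi_\varepsilon(z-y)|=\varphi_\varepsilon(z-\mathrm{Re}\,y)\,e^{|\mathrm{Im}\,y|^2/2\varepsilon^2}$. Choose $y_0\in\mathcal M$ within $K\varepsilon$ of $y$, and put $a=(\mathrm{Re}\,y-y_0)/\varepsilon$. By (2) at $y_0$,

$$\|\Phi(y)\|_\nu^2\lesssim\varepsilon^{-k}e^{K^2}\,\mathbb E\,e^{\langle\xi,\,2a-b_{y_0}\rangle-|a|^2}\le C_K\,\varepsilon^{-k}.$$

The derivative bounds follow from Cauchy's formula on circles of radius $\varepsilon$ in the directions $v_l/|v_l|$. □

## C Transport and generalization proofs

### C.1 Proof of Theorem 3.1

Write $K_j=\mathrm{KL}(Q_j\|\nu_{\varepsilon_j})$ and assume $K_0<\infty$. Let $\bar Q=(Q_0+\nu_{\varepsilon_0})/2$. Convexity of $\mathrm W_2^2$ gives $\mathrm W_2(Q_0,\bar Q)\le\mathrm W_2(Q_0,\nu_{\varepsilon_0})/\sqrt2$, and hence

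$$\mathrm W_2(Q_0,\nu_{\varepsilon_0})\le(2+\sqrt2)\,\mathrm W_2(\bar Q,\nu_{\varepsilon_0}).$$

Replacing $Q_0$ by $\bar Q$ does not increase any $K_j$. We may therefore assume $Q_j\ge\nu_{\varepsilon_j}/2$ for all $j$.

*Step 1: reduction to the manifold.* Let $Y\sim\nu$ and $Z_0=Y+\varepsilon_0\xi$. Obtain $Z_{j+1}$ from $Z_j$ by adding independent Gaussian noise, so that $Z_j\sim\nu_{\varepsilon_j}$ for $j\le J$. Let $Z_{J+1}$ be constant. Put $R_j=(Q_j/\nu_{\varepsilon_j})(Z_j)$ and $R_{J+1}=1$. Then $R_{j+1}=\mathbb E[R_j\mid Z_{j+1}]$.

Define probability measures on $\mathcal M$ by $\lambda_j(\psi)=\mathbb E[R_j\psi(Y)]$, so that $\lambda_{J+1}=\nu$. Under the law tilted by $R_0$, we have $Z_0\sim Q_0$ and $Y\sim\lambda_0$. By the chain rule, the conditional law of $\xi$ given $Y$ has mean relative entropy at most $K_0$ with respect to $\mathcal N_1$. Thus (F1) gives $\mathrm W_2(Q_0,\lambda_0*\mathcal N_{\varepsilon_0^2})\le\varepsilon_0\sqrt{2K_0}$, and

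$$\mathrm W_2(Q_0,\nu_{\varepsilon_0})\le\varepsilon_0\sqrt{2K_0}+\sum_{j=0}^J\mathrm W_2(\lambda_j,\lambda_{j+1}).$$

*Step 2: one scale.* Draw $Y'$ from the law of $Y$ given $Z_{j+1}$, conditionally independently of everything else. Then $\lambda_{j+1}(\psi)=\mathbb E[R_j\psi(Y')]$. For $j<J$, the pair $(Y,Y')$ satisfies the two moment bounds of Lemma 2.2(a) with $\varepsilon=2\varepsilon_j$. They also hold for $j=J$, because then $Y'$ is independent of $Y$ and $\varepsilon_J\ge1$.

Split $R_j=a+b$, with $a=R_j\wedge2$ and $b=(R_j-2)_+$. Each of $(a-1)^2$, $b$ and $b\log_+b$ is at most a constant times $R_j\log R_j-R_j+1$, whose mean is $K_j$.

The measures $\psi\mapsto\mathbb E[a\psi(Y)]$ and $\psi\mapsto\mathbb E[a\psi(Y')]$ have equal mass, and both dominate $\nu/2$. Their difference applied to $\psi$ is

$$\mathbb E\big[(a-1)(\psi(Y)-\psi(Y'))\big]\lesssim\sqrt{K_j}\,\varepsilon_j\|\nabla\psi\|_2 .$$

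By (F2), their squared transport cost is $O(\varepsilon_j^2K_j)$.

Couple the two $b$-parts through $(Y,Y')$, and put $T=|Y-Y'|^2/(128\varepsilon_j^2)$. Young's inequality $bT\le b\log(b/\delta)+\delta e^T$ gives

$$\mathbb E\big[b\,|Y-Y'|^2\big]\lesssim\varepsilon_j^2\big(K_j\log(1/\delta)+\delta\big).$$

Adding the two couplings bounds $\mathrm W_2^2(\lambda_j,\lambda_{j+1})$ and completes the proof. □

### C.2 Proof of Proposition 3.2

Let $\mathcal G$ be the $\sigma$-field generated by $\hat\mu$ and $Y_{1:n}$. Let $Q^{(i)}$ be the conditional law of $X^{(i)}$ given $\mathcal G$. Put

$$Q_j=\frac1n\sum_iQ^{(i)}*\mathcal N_{\zeta_j},\qquad P_j=\frac1n\sum_i\mathcal N(Y_i,\varepsilon_j^2I_d).$$

We show that $Q_0$ is close to both $\nu_{\varepsilon_0}$ and $\hat\mu_{\varepsilon_0}$.

*Step 1: closeness to the truth.* Given $Y_{1:n}$, the observations are independent. Superadditivity of mutual information gives

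$$\sum_i\mathbb E\,\mathrm{KL}\big(Q^{(i)}\|\mathcal N(Y_i,\sigma^2I_d)\big)=\sum_iI(X^{(i)};\hat\mu\mid Y_{1:n})\le\log|\mathfrak M| .$$

By data processing and the two parts of (F1), convolution with $\mathcal N_{\zeta_j}$ multiplies each divergence by at most $1\wedge(\sigma^2/\zeta_j)\le2\sigma^2/\varepsilon_j^2$. Convexity then gives

$$\mathbb E\,\mathrm{KL}(Q_j\|P_j)\le\frac{2\sigma^2\log|\mathfrak M|}{n\varepsilon_j^2}.$$

Also $\mathbb E\,\chi^2(P_j\|\nu_{\varepsilon_j})\le n^{-1}\int\kappa_{\varepsilon_j}(y,y)\,d\nu(y)\lesssim\varepsilon_j^{-k}/n$. The Donsker–Varadhan inequality, applied to $\log(P_j/\nu_{\varepsilon_j})$, gives

$$\mathrm{KL}(Q_j\|\nu_{\varepsilon_j})\le2\,\mathrm{KL}(Q_j\|P_j)+\chi^2(P_j\|\nu_{\varepsilon_j}).$$

Since $k\ge2$, we obtain

$$\varepsilon_j^2\,\mathbb E\,\mathrm{KL}(Q_j\|\nu_{\varepsilon_j})\lesssim\frac{\sigma^2\log|\mathfrak M|+\varepsilon_0^{2-k}}n.\tag{3}$$

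*Step 2: closeness to the estimate.* Fix $\mu\in\mathfrak M$. Take the conditional expectation given $\mathcal G$ in the inequality $\mathcal L_n(v^{\hat\mu})-\mathcal L_n(v^\mu)\le0$. By Lemma 2.1,

$$\sum_j\varepsilon_j^2\int\log(\mu_{\varepsilon_j}/\hat\mu_{\varepsilon_j})\,dQ_j\le0 .$$

These log-ratios grow at most linearly, so they are integrable. It follows that

$$\sum_j\varepsilon_j^2\,\mathrm{KL}(Q_j\|\hat\mu_{\varepsilon_j})\le\sum_j\varepsilon_j^2\Big[\mathrm{KL}(Q_j\|\nu_{\varepsilon_j})+\int\log\frac{\nu_{\varepsilon_j}}{\mu_{\varepsilon_j}}\,dQ_j\Big].\tag{4}$$

Since $\mathbb EQ_j=\nu_{\varepsilon_j}$, the last integral has mean $\mathrm{KL}(\nu_{\varepsilon_j}\|\mu_{\varepsilon_j})$.

*Step 3: conclusion.* Apply Theorem 3.1 to $Q_0$ with $\delta=n^{-2}$, once for $\nu$ and once for $\hat\mu\in\mathcal P$. By Cauchy–Schwarz and $J\lesssim\log n$,

$$\mathrm W_2^2(\hat\mu_{\varepsilon_0},\nu_{\varepsilon_0})\lesssim(\log n)^2\sum_j\varepsilon_j^2\big[\mathrm{KL}(Q_j\|\nu_{\varepsilon_j})+\mathrm{KL}(Q_j\|\hat\mu_{\varepsilon_j})\big]+n^{-2}.$$

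Take expectations and use (3) and (4). □

### C.3 Proof of Theorem 3.3

Let $g,g'$ be the embeddings of $\nu,\mu$, with images $\mathcal M,\mathcal M'$, and put $W=\mathrm W_2(\mu_\varepsilon,\nu_\varepsilon)$. Since $\mathrm W_2(\mu,\nu)\le2L$, we may assume that $\varepsilon$ and $W$ are below a small constant, which is chosen last.

*Step 1: common coordinates.* For $\delta>0$, glue the first-order Taylor polynomials of $g$ at a $\delta$-net, using a partition of unity at scale $\delta$. The resulting map $\tilde g$ satisfies $\|\tilde g-g\|_{C^j}\lesssim\delta^{2-j}$ for $j\le2$. Its derivatives of each order are bounded in terms of $\delta$, and its range spans a subspace of dimension $O(\delta^{-k})$. Do the same for $g'$, and let $E$ be the sum of the two subspaces.

For small $\delta$, the map $\tilde g$ is bi-Lipschitz and bounded in $C^2$, uniformly in $\delta$. Hence $\mathcal M_0=\tilde g(S)$ satisfies

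$$\mathrm{dist}(y'-y,T_y\mathcal M_0)\lesssim|y'-y|^2\qquad(y,y'\in\mathcal M_0).\tag{5}$$

The same bound holds for $\mathcal M$ and $\mathcal M'$. By [7, Theorem 4.18], (5) means that $\mathcal M_0$ has reach at least some $\tau>0$ independent of $\delta$. Let $\pi$ be the nearest-point projection onto $\mathcal M_0$.

Projecting onto $E$ gives $\mathrm W_2(\mu,\nu)\le C\delta^2+W+2\varepsilon\sqrt{\dim E}$. On the other hand, a point of $\mathcal M'$ at distance $\varrho$ from $\mathcal M$ forces $\mathrm W_2^2(\mu,\nu)\gtrsim\varrho^{k+2}$. Given a small $\eta>0$, we can therefore fix $\delta$, and then the bound on $\varepsilon$ and $W$, so that $\mathcal M\cup\mathcal M'$ lies within $\eta$ of $\mathcal M_0$.

Let $N$ be $\mathcal M$ or $\mathcal M'$, let $x\in N$, and let $e\in T_xN$ be a unit vector. There is $x'\in N$ with $x'-x=\sqrt\eta\,e+O(\eta)$. Then $\pi x'-\pi x=\sqrt\eta\,e+O(\eta)$, so by (5) the vector $e$ is within $O(\sqrt\eta)$ of $T_{\pi x}\mathcal M_0$. Moreover, $D\pi(x)$ is within $O(\eta)$ of the orthogonal projection onto that space. Thus $\pi|_N$ is a local diffeomorphism whose differential is nearly isometric.

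It is also injective. A chord of $N$ with both ends in one fibre of $\pi$ would be normal to $\mathcal M_0$. It would have length at most $2\eta$, and hence be nearly tangent to $N$, a contradiction. Since $N$ is compact and $\mathcal M_0$ is connected, $\pi|_N$ is a diffeomorphism onto $\mathcal M_0$.

Now $\eta$ and $\delta$ are fixed. On the cylinder $\mathcal C=\{x:\mathrm{dist}(P_Ex,\mathcal M_0)<\tau/2\}$, define $\Pi=\tilde g^{-1}\circ\pi\circ P_E$. This map is Lipschitz [7, Theorem 4.8] and has bounded derivatives of each order. Put

$$G=(\Pi|_{\mathcal M})^{-1},\qquad G'=(\Pi|_{\mathcal M'})^{-1},\qquad u=G'-G .$$

By the inverse function theorem applied to $\Pi\circ g$ and $\Pi\circ g'$, the maps $G,G'$ are bounded in $C^\beta$. Moreover, $\nu=G_\#p$ and $\mu=G'_\#p'$, where the densities $p,p'$ are bounded in $C^{\beta-1}$ and bounded below. Define

$$D=\|u\|_2+\|p'-p\|_{H^{-1}},\qquad D_1=\|u\|_{H^1}+\|p'-p\|_2 .$$

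By (F2) and Sobolev interpolation,

$$\mathrm W_2(\mu,\nu)\lesssim D\lesssim D_1\lesssim D^{1-1/\beta}.\tag{6}$$

The interpolation step is Hölder's inequality in the Laplace eigenbasis, so its constant does not depend on $d$.

*Step 2: the test function.* Let $\psi$ be the mean-zero solution of $-\Delta\psi=p'-p$. It is bounded in $C^1$, and $\|\nabla\psi\|_2=\|p'-p\|_{H^{-1}}$. On $\mathcal C$, put

$$\Psi(x)=x-G(\Pi x),\qquad F(x)=\psi(\Pi x)+\langle u(\Pi x),\Psi(x)\rangle,$$

and put $F=0$ elsewhere.

There are $\Gamma\asymp\sqrt{\log(1/\varepsilon)}$ and a set $\Omega\subset\mathbb R^d$ with $\mathcal N_1(\Omega)\ge1-\varepsilon^{4\beta}$ such that, for $\xi\in\Omega$,

$$|P_E\xi|\le\Gamma,\qquad|\langle v,\xi\rangle|\le\Gamma(|v|+\varepsilon^{2\beta})\quad\text{for all }v\text{ of the form }u(a)\text{ or }u(a)-u(a').$$

To see this, take a union bound over an $\varepsilon^{4\beta}$-net of $S$. Since $u$ is Lipschitz, Dudley's inequality and Gaussian concentration control the oscillation between net points.

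Dudley's inequality also gives $\mathbb E\sup_a\langle u(a),\xi\rangle^2\lesssim1$. Hence $F$ has bounded second moment under $\mu_\varepsilon$ and $\nu_\varepsilon$, and noise outside $\Omega$ contributes $O(\varepsilon^{2\beta})$ to the expectations below.

Put $\bar\varepsilon=\varepsilon\Gamma$. For $\xi\in\Omega$, the maps $s\mapsto\Pi(G(s)+\varepsilon\xi)$ and $s\mapsto\Pi(G'(s)+\varepsilon\xi)$ are within $O(\bar\varepsilon)$ of the identity in $C^1$. They are therefore diffeomorphisms, and composition with them is bounded on $L^2(S)$. For $x=G(s)+\varepsilon\xi$ we have $\Psi(x)=\varepsilon\xi+G(s)-G(\Pi x)$. So, for $v$ as above,

$$|\langle v,\Psi(x)\rangle|\lesssim\bar\varepsilon\,(|v|+\varepsilon^{2\beta}).\tag{7}$$

*Step 3: upper bound on the mean difference.* Let $(Z,Z')$ be an optimal coupling of $\nu_\varepsilon$ and $\mu_\varepsilon$, extended to include the latent point and the noise of each. Suppose both noises lie in $\Omega$, and put $a=\Pi Z$, $a'=\Pi Z'$. Then

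$$F(Z')-F(Z)=\psi(a')-\psi(a)+\langle u(a'),\Psi(Z')-\Psi(Z)\rangle+\langle u(a')-u(a),\Psi(Z)\rangle .$$

By (F3) and (7), this is at most a constant times

$$|Z-Z'|\,\big(m_\psi(a)+m_\psi(a')+|u(a')|+\bar\varepsilon\,m_u(a)+\bar\varepsilon\,m_u(a')\big)+\varepsilon^{2\beta}.$$

On this event, $a$ and $a'$ have bounded densities. Cauchy–Schwarz gives

$$\int F\,d(\mu_\varepsilon-\nu_\varepsilon)\lesssim W(D+\bar\varepsilon D_1)+\varepsilon^{2\beta}.\tag{8}$$

*Step 4: lower bound on the mean difference.* Fix $\xi\in\Omega$. Put $x=G(s)+\varepsilon\xi$, $x'=x+u(s)$, $a=\Pi x$ and $a'=\Pi x'$. Both $a$ and $a'$ are within $O(\bar\varepsilon)$ of $s$. Since $\Pi G(s)=\Pi G'(s)$ and $\Pi$ has bounded second derivatives, a mixed second difference gives $\mathrm{dist}(a,a')\lesssim\bar\varepsilon|u(s)|$. Now

$$\begin{aligned}F(x')-F(x)-|u(s)|^2={}&\psi(a')-\psi(a)+\langle u(a')-u(s),u(s)\rangle\\&-\langle u(a'),G(a')-G(a)\rangle+\langle u(a')-u(a),\Psi(x)\rangle .\end{aligned}$$

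By (F3) and (7), its absolute value is at most a constant times

$$\bar\varepsilon\,|u(s)|\,\big(m_\psi(a)+m_\psi(a')+m_u(s)+m_u(a)+m_u(a')+|u(a')|\big)+\varepsilon^{2\beta}.$$

Similarly, $|F(x)-\psi(s)|\lesssim\bar\varepsilon\,(m_\psi(s)+m_\psi(a)+|u(a)|)+\varepsilon^{2\beta}$. Integrate the first estimate against $p'$ and the second against $|p'-p|$. This gives

$$\int_SF(x')\,p'-\int_SF(x)\,p=\int_S|u|^2p'+\int_S\psi\,(p'-p)+O(\bar\varepsilon DD_1+\varepsilon^{2\beta}).$$

The two main terms sum to at least $cD^2$. Averaging over $\xi$ and comparing with (8), we get

$$D^2\lesssim W(D+\bar\varepsilon D_1)+\bar\varepsilon DD_1+\varepsilon^{2\beta}.$$

Hence $D\lesssim W+\bar\varepsilon D_1+\varepsilon^\beta$. By (6) and Young's inequality, $D\lesssim W+\bar\varepsilon^{\,\beta}$, which proves the theorem. □

## D Entropy and lower-bound proofs

### D.1 Proof of Proposition 4.1

Fix a representation $(g,w)$ of each member of $\mathcal F$. We assign each member a finite code, and the classes are the sets of members with the same code.

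Partition $S$ into finitely many Borel sets, each inside a coordinate ball. For $\ell\in[n^{-1/k},1]$, intersecting them with coordinate grids of side $\ell$ gives $O(\ell^{-k})$ cells. On each cell, take the Taylor polynomial of $g$ of degree $\beta-1$ at a fixed point of the cell. Round its coefficients to an $n^{-\beta}$-net of a ball in $\mathbb R^d$. We call the result the *approximant at scale $\ell$*. It is within $C\ell^\beta$ of $g$, and there are at most $\exp(Cd\ell^{-k}\log n)$ possibilities for it.

*The case $h\ge\sigma$.* In (b), one class suffices, by (F1). In (a), record the approximant at scale $h$. Record also, to precision $n^{-\beta-1}$, the $O(h^{-k})$ Laplace coefficients of $w$ with eigenvalue at most $h^{-2}$. Members with the same code satisfy $\|g-g'\|_\infty+\|w-w'\|_{H^{-1}}\lesssim h^\beta$. Now apply (F2) and (F1).

*The case $h<\sigma$.* Put $h_i=h\bar d^{\,i/k}$, and let $m\ge1$ be the number of indices $i\ge0$ with $h_i<\sigma$. Since $h\ge n^{-1/k}$, we have $m\le1+1/\gamma$. For $i<m$, record the approximant $g_i$ at scale $h_i$. In (a), put $\bar g=g_0$. In both cases, $|g-\bar g|\lesssim A\le h^\beta$.

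*Step 1: an iterated expansion.* Let $s\sim w\,\mathrm{Vol}_S$, and let $U_0,\dots,U_m$ be independent uniform variables on $[0,1]$. Define

$$v_0=g(s)-\bar g(s),\qquad y_0=\bar g(s)+U_0v_0,\qquad v_{i+1}=y_i-g_i(s),\qquad y_{i+1}=g_i(s)+U_{i+1}v_{i+1}.$$

Then $|v_0|\lesssim A$. By induction, $|v_{i+1}|+|y_{i+1}-g(s)|\lesssim h_i^\beta\le\varepsilon$. We have $\nu_\varepsilon=\mathbb E\,\Phi(g(s))$. Applying the fundamental theorem of calculus $m+1$ times gives

$$\nu_\varepsilon=\mathbb E\,\Phi(\bar g(s))+\sum_{i=0}^{m-1}\mathbb E\,\Phi^{(i+1)}(g_i(s))[v_0,\dots,v_i]+\mathbb E\,\Phi^{(m+1)}(y_m)[v_0,\dots,v_m].\tag{9}$$

*Step 2: coding the main terms.* Consider a cell at scale $h_i$ with base point $s_c$, and use the coordinate $\vartheta=(s-s_c)/h_i$. The polynomial $g_i$ extends to the complex polydisc $\max_l|\vartheta_l|\le2$, where it stays within $Ch_i\le C\varepsilon$ of $\mathcal M$.

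By Lemma 2.2(b) and Cauchy's estimates, the coefficient of $\vartheta^\alpha$ in the expansion of $\Phi^{(i+1)}(g_i)$ has multilinear norm at most $n^C2^{-|\alpha|}$. Truncating at $\max_l\alpha_l\le C\log n$ therefore causes an error of at most $n^{-2}$ in $\|\cdot\|_\nu$. After truncation, the $i$th term of the sum in (9) depends only on $g_i$ and on the tensors

$$\mathbb E\big[\mathbf 1\{s\in\text{cell}\}\,\vartheta^\alpha\,v_0\otimes\dots\otimes v_i\big].$$

The total number of their entries is at most

$$Ch_i^{-k}d^{\,i+1}\log^kn\le Cdh^{-k}\log^kn .$$

Record each entry to precision $n^{-C'}$. Since $d\le n$, a large constant $C'$ makes the rounding error at most $n^{-2}$.

In (a), code the first term of (9) in the same way, using scalar moments at scale $h_0$. In (b), that term is the same for all members.

*Step 3: sampling the remainder.* By Lemma 2.2(b), the random element in the last term of (9) has norm at most

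$$C\varepsilon^{-k/2}\,\frac A\varepsilon\prod_{i<m}\frac{h_i^\beta}\varepsilon .$$

In a Hilbert space, some average of $N=\lceil h^{-k}\rceil$ realizations approximates the mean to within $N^{-1/2}$ times this bound. Since $\varepsilon\ge\sigma$, the error is $O(A\rho_{\bar d}(h)/\varepsilon)$. Record these $N$ realizations of $(y_m,v_0,\dots,v_m)$ to precision $n^{-C'}$. By Lemma 2.2(b), this adds at most $n^{-2}$ to the error.

The whole code has length $O(dh^{-k}\log^{k+1}n)$. It determines a real function $f$ such that

$$\|\nu_\varepsilon-f\|_\nu\lesssim\eta:=A\rho_{\bar d}(h)/\varepsilon+n^{-2}.$$

*Step 4: relative entropy.* Pointwise, $(\sqrt{\nu_\varepsilon}-\sqrt{f_+})^2\le(\nu_\varepsilon-f)^2/\nu_\varepsilon$. Hence two members with the same code satisfy $\mathrm H(\nu_\varepsilon,\nu'_\varepsilon)\lesssim\eta$.

They also share $g_0$, so their supports lie within $C\varepsilon$ of each other. Lemma 2.2(b) gives $\int\nu_\varepsilon^2/\nu'_\varepsilon\lesssim\varepsilon^{-k}\le n$. For $R\ge0$ and $T=n^6$, we have

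$$R\log R-R+1\lesssim\big((\sqrt R-1)^2+R^2/T\big)\log T .$$

Take $R=\nu_\varepsilon/\nu'_\varepsilon$ and integrate against $\nu'_\varepsilon$. This gives $\mathrm{KL}(\nu_\varepsilon\|\nu'_\varepsilon)\lesssim(\eta^2+n^{-5})\log n$, as required. □

### D.2 Proof of Proposition 4.2

*Step 1: the base manifold.* Let $K=K(k)$ be a large constant. Embed $S$ smoothly in some $\mathbb R^{d_\star}$, flatten the embedding near a point, and dilate it. The image then contains the cube $[0,100K]^k\times\{0\}$. Give the image its normalized volume measure, and put $d_0=d_\star+1$. Choose $L_0$ so that $\mathcal P$ contains this measure and the perturbations below, whose norms are uniformly bounded.

Put $\ell=\sigma\vee h$ and $\varepsilon^2=\sigma^2+\ell^2\le2\ell^2$. In the cube, place an even number $P\ge100$ of disjoint *patches* of side $K\ell$, with $P\asymp\ell^{-k}$. Each patch has a concentric *core* of side $\ell$. Choose $K$ so that $k$-dimensional Gaussian noise of scale $\varepsilon$ moves a point of a core out of its patch with probability at most $1/100$.

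For any function $F$, Cauchy–Schwarz and (F1) give

$$\mathrm W_2(\nu_\sigma,\nu'_\sigma)\ \ge\ \ell\,\mathrm H(\nu_\varepsilon,\nu'_\varepsilon)\ \ge\ \ell\,\frac{\big|\int F\,d(\nu_\varepsilon-\nu'_\varepsilon)\big|}{\big(2\int F^2\,d(\nu_\varepsilon+\nu'_\varepsilon)\big)^{1/2}}.\tag{10}$$

*Step 2: a labelled hierarchy.* Let $m\ge0$ be bounded, and put $B=\lfloor(d-d_\star)/(m+1)\rfloor$. Choose orthogonal coordinate blocks $E_0,\dots,E_m$ of dimension $B$ in $\mathbb R^{d-d_\star}$. Suppose that scales $\ell_0<\dots<\ell_m=\ell$ satisfy

$$4\le\ell_{i+1}/\ell_i\le B^{1/k}\qquad(i<m).\tag{11}$$

The level-$m$ cubes are the cores. In the concentric half-size cube of each level-$(i+1)$ cube, place $\lfloor\ell_{i+1}/2\ell_i\rfloor^k$ disjoint level-$i$ cubes of side $\ell_i$. Label each such cube $C$ by a basis vector $e_C$ of $E_i$, giving siblings distinct labels. There are $N\asymp\ell_0^{-k}$ cubes of level $0$.

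For a level-$0$ cube $C$, write $C^{(i)}$ for its level-$i$ ancestor, with $C^{(0)}=C$. The labels of $C^{(0)},\dots,C^{(m-1)}$ identify $C$ within its patch.

Let $0\le\chi_C\le1$ be rescaled copies of one smooth bump, supported in $C$ and equal to $1$ on its half-size cube. Fix a small constant $c$ and an amplitude $A\le c\ell_0^\beta$. For $\theta=(\theta_C)$ with $\theta_C\in\{\pm B^{-1/2}\}^B\subset E_m$, displace the flat cube by

$$c\sum_{i<m}\ell_i^\beta\sum_{C\text{ of level }i}\chi_C\,e_C\ +\ A\sum_{C\text{ of level }0}\chi_C\,\theta_C .\tag{12}$$

This displacement has $C^\beta$ norm at most $1$ and is orthogonal to $\mathbb R^{d_\star}$. It therefore defines a measure $\nu^\theta\in\mathcal P$. By (F4), there is a set $\Theta$ of at least $e^{BN/8}$ patterns in which every difference $\Delta=\theta-\theta'$ of distinct patterns satisfies $N^{-1}\sum_C|\Delta_C|^2\ge1$. Always $|\Delta_C|\le2$.

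*Step 3: separation.* For distinct $\theta,\theta'\in\Theta$, let $x_{1:k}$ denote the flat coordinates of $x$ and put

$$F(x)=\sum_{C\text{ of level }0}\mathbf 1\{x_{1:k}\in\text{patch of }C\}\,\frac{\langle\Delta_C,x\rangle}\ell\prod_{i<m}\frac{\langle e_{C^{(i)}},x\rangle}\ell .$$

Given $x_{1:k}$, this function is multilinear in the blocks $E_0,\dots,E_m$. The independent noise in those blocks therefore does not affect its mean. Latent points outside the level-$0$ cubes contribute zero.

A latent point with flat coordinate $z$ in a level-$0$ cube $C'$ contributes the following amount to the difference of the means:

$$\frac A\ell\prod_{i<m}\frac{c\ell_i^\beta}\ell\ \chi_{C'}(z)^q\sum_{C\sim C'}\mathbb P\big(z+\varepsilon\xi_{1:k}\in\text{patch of }C\big)\,\langle\Delta_C,\Delta_{C'}\rangle .$$

Here $q=1$ if $m=0$ and $q=2$ otherwise, and $C\sim C'$ means that the two label sequences agree. Each patch contains at most one such $C$. The last sum is thus at least $0.99|\Delta_{C'}|^2-0.04$. Integrating over $z$ and summing over $C'$ gives

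$$\int F\,d(\nu^\theta_\varepsilon-\nu^{\theta'}_\varepsilon)\gtrsim\frac A\ell\prod_{i<m}\frac{\ell_i^\beta}\ell .$$

Within one patch, the coefficient tensor of $F$ has squared Frobenius norm $\sum_C|\Delta_C|^2\le4(\ell/\ell_0)^k$. Given the latent point, the blocks of $x/\ell$ are independent and have second-moment matrices at most $3I$. Hence $F$ has second moment $O((\ell/\ell_0)^k)$ under both laws. By (10),

$$\mathrm W_2(\nu^\theta_\sigma,\nu^{\theta'}_\sigma)\gtrsim A\Big(\frac{\ell_0}\ell\Big)^{k/2}\prod_{i<m}\frac{\ell_i^\beta}\ell.\tag{13}$$

*Step 4: proof of (a).* Take $m=0$ and $\ell_0=h$, so that $BN\asymp dh^{-k}$. The separation (13) is of order $A$. By (F1), the pairwise divergences are at most $2A^2/\sigma^2$. Choosing $A$ as large as (F4) allows gives

$$\mathfrak R\gtrsim h^\beta\wedge\sigma\sqrt{d/(nh^k)}.$$

For the other part of $\mathsf V$, keep the base manifold and multiply its density by $1+(A/h)\sum_C\theta_C\chi_C$, where $C$ ranges over the cores and $A\le ch^\beta$. Group the cores in pairs carrying opposite signs $\theta_C=\pm1$, and choose the $P/2$ free signs as in (F4).

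The pairwise divergences are $O(A^2/h^2)$ before convolution, and hence also after it. Take

$$F(x)=\sum_C(\theta_C-\theta'_C)\,\mathbf 1\{x_{1:k}\in\text{patch of }C\}.$$

Then $|F|\le2$, and the computation in Step 3 gives a mean difference of order $A/h$. By (10), the separation is of order $A$. Thus (F4) gives $\mathfrak R\gtrsim h^\beta\wedge\big(h/\sqrt{nh^k}\big)$. Together, the two bounds prove (a).

*Step 5: proof of (b).* If $d>n$, then $\mathsf V(\sigma)\ge1$. So $\mathsf B(h)\le\mathsf B(\sigma)\wedge\mathsf V(\sigma)$, and (a) applies. Part (a) at $h=1$ also handles bounded $n$. We may thus assume that $n^\gamma\le d\le n$ and that $n$ is large.

Put $h_i=hd^{i/k}$, and define $m\ge1$ by $h_{m-1}<\sigma\le h_m$. Then $m\le1+1/\gamma$. Let $c_1=1/(2m+2)$ and $\lambda=C_1\log^2n$, where $C_1$ is a large constant.

We may assume $h_m\ge\lambda\sigma/c_1^m$. Otherwise, multiply $h$ by $\lambda/c_1^m$. Since $d\ge n^\gamma$, this leaves $m$ unchanged, and it reduces $\mathsf B\wedge\mathsf V$ by at most a power of $\log n$.

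Set $\ell_i=c_1^ih_i/\lambda$ for $i<m$, and $\ell_m=\sigma$. All consecutive ratios lie between $4$ and $c_1d^{1/k}\le B^{1/k}$, so (11) holds. Also $BN\gtrsim\lambda^kdh^{-k}$. Choose

$$A=c\,\Big(\ell_0^\beta\wedge\frac{\mathsf V(h)}{\rho_d(h)}\Big).$$

Apply Proposition 4.1(b) with $\varepsilon=\sigma$, taking for $\bar g$ the embedding displaced by the first sum in (12). For $C_1$ large, the number of classes is at most $e^{BN/16}$. So one class contains at least $e^{BN/16}$ patterns of $\Theta$. Within that class,

$$n\,\mathrm{KL}(\nu^\theta_\sigma\|\nu^{\theta'}_\sigma)\lesssim\frac{n\log n}{\sigma^2}\big(\mathsf V(h)^2+n^{-4}\big)\lesssim dh^{-k}\log n ,$$

which is at most $BN/64$ for $C_1$ large. By (13), the separation is $\gtrapprox A\rho_d(h)\gtrapprox\mathsf B(h)\wedge\mathsf V(h)$. Now (F4) completes the proof. □

## E Proof of Theorem 5.1

*Step 1: an upper bound at each resolution.* Fix $\gamma\in(0,1)$, put $\bar d=d\vee n^\gamma$, and let $h\in[n^{-1/k},1]$. We claim that some sieve satisfies

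$$\sup_{\nu\in\mathcal P}\mathbb E\,\mathrm W_2(\hat\mu_\sigma,\nu_\sigma)\lessapprox1\wedge\big(h^\beta\rho_{\bar d}(h)+\mathsf V(h)\big).\tag{14}$$

The left side is always at most $2L$. If $h<\sigma$ and $d>n$, then $\mathsf V(h)\ge1$ and there is nothing more to prove.

Otherwise, take the common refinement of the partitions from Proposition 4.1(a) at $\varepsilon_0,\dots,\varepsilon_J$. Let $\mathfrak M$ contain one member of each class. Then $\log|\mathfrak M|\lessapprox dh^{-k}$. Since $\varepsilon_0\ge h$ and $\mathsf V(h)\ge n^{-1/2}$, Proposition 3.2 gives

$$\mathbb E\,\mathrm W_2(\hat\mu_{\varepsilon_0},\nu_{\varepsilon_0})\lessapprox h^\beta\rho_{\bar d}(h)+\mathsf V(h).$$

If $h<\sigma$, replacing $\varepsilon_0$ by $\sigma$ changes this distance by at most $2(\varepsilon_0-\sigma)\sqrt d\le2/n$. If $h\ge\sigma$, then $\varepsilon_0\le2h$, and Theorem 3.3 gives

$$\mathrm W_2(\hat\mu_\sigma,\nu_\sigma)\le\mathrm W_2(\hat\mu,\nu)\lessapprox\mathrm W_2(\hat\mu_{\varepsilon_0},\nu_{\varepsilon_0})+h^\beta .$$

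This proves (14). When $h\ge\sigma$, the constants do not involve $\gamma$.

*Step 2: parts (i) and (ii).* Each factor in $\rho_d(h)$ is at most $1$, so $\rho_d(h)$ is nondecreasing in both $h$ and $d$. The function $\mathsf V$ is continuous and nonincreasing. Also $\mathsf B(h)\le h\le\mathsf V(h)$ at $h=n^{-1/k}$. Let

$$h_*=\sup\{h\in[n^{-1/k},1]:\mathsf B(h)\le\mathsf V(h)\}.$$

Then $r\le1\wedge2\mathsf V(h_*)$. If $h_*<1$, then $\mathsf B(h)\wedge\mathsf V(h)\to\mathsf V(h_*)$ as $h\downarrow h_*$. If $h_*=1$, then $\mathsf B(1)\wedge\mathsf V(1)=1\wedge\mathsf V(1)$. In both cases,

$$r\le2\sup_{h_*\le h\le1}\ \mathsf B(h)\wedge\mathsf V(h).\tag{15}$$

For $d\ge n^\gamma$, part (i) now follows from (14), (15) and Proposition 4.2.

Suppose $\sigma\le\sigma_c$. Then $\mathsf B(\sigma)\le\mathsf V(\sigma)$, so $h_*\ge\sigma$. Since $\mathsf B$ is continuous on $[\sigma,1]$, we have $\mathsf B(h_*)\le\mathsf V(h_*)$. Monotonicity gives $r\ge1\wedge\mathsf V(h_*)$. Part (ii) follows from (14) at $h_*$, together with (15) and Proposition 4.2(a).

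*Step 3: part (iii).* Fix a small $\gamma$. By (i), we may assume $d<n^\gamma=\bar d$. Put

$$h_\circ=n^{-1/(2\beta+k-2)},\qquad r_\circ=(\sigma\vee h_\circ)^{1-k/2}\,n^{-1/2}.$$

At $h=\sigma\vee h_\circ$ we have $\mathsf B(h)\wedge\mathsf V(h)\ge r_\circ$. Hence $\mathfrak R\gtrsim r_\circ$ by Proposition 4.2(a), and $r\ge r_\circ$ by monotonicity.

The right side of (14) bounds $r$ from above, and it bounds the risk of the estimator up to logarithms. It therefore suffices to find $h$ for which that side is $O(n^{C\sqrt\gamma}r_\circ)$, with $C$ depending only on $k$.

If $\sigma\le h_\circ$, take $h=h_\circ$, which gives at most $3n^{\gamma/2}r_\circ$.

If $\sigma>h_\circ$, take $m=\lceil\sqrt{k/\gamma}\rceil$ and $h=\sigma\bar d^{\,-m/k}$. Since $\sigma>n^{-1/(k+2)}$, this $h$ exceeds $n^{-1/k}$ when $\gamma$ is small. Using $\beta\ge2$,

$$\rho_{\bar d}(h)\le\prod_{i<m}\bar d^{\,-2(m-i)/k}\le n^{-\gamma m^2/k}\le n^{-1}\le r_\circ,\qquad\mathsf V(h)\le\big(2\bar d^{\,m+1}\big)^{1/2}r_\circ\lesssim n^{C\sqrt\gamma}\,r_\circ .$$

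Choosing $\gamma$ small in terms of $\eta$ completes the proof. □
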